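# The Price of Confidence: Second-Order Limits of Probably Approximately Correct Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest number of group tests, over all pooling designs and decoders, needed to learn a set of $k=\Theta(n^\theta)$ defectives among $n$ items with prediction error $\epsilon$ and confidence $1-\delta$. Let $\alpha=\ln(1+e\epsilon)$. For fixed $\epsilon\le 0.19$ and $\theta<3/8$, we prove that the non-adaptive optimum is
$$(1-\alpha)\log_2\binom nk+(2+o(1))\,Q^{-1}(\delta/2)\sqrt{k\alpha(1-\alpha)}\,\log_2\frac nk ,$$
where $Q$ is the Gaussian tail function. The formula holds for fixed $\delta$, and for $\delta\to0$ with $\ln(1/\delta)=o(k)$. With an explicit remainder, it extends to all $\theta\in(0,1)$ and $\epsilon<1/e$. We also show that two stages of testing remove the second term. Finally, when $\delta$ is exponentially small in $k$, adaptivity improves the leading constant for every $\theta$.

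## I. Introduction

In group testing, a set $K$ of $k$ defectives is sought among $n$ items by testing pools. A pool is positive exactly when it contains a defective [2], [3]. A *non-adaptive* scheme fixes all its pools in advance. An *$r$-stage* scheme chooses them in $r$ batches, each of which may depend on the earlier outcomes. A decoder then maps the outcomes to an estimate $\hat K$.

Bharadwaja and Murthy [1] proposed to judge $\hat K$ by how well it predicts the outcome of a fresh random pool. This is a probably approximately correct (PAC) criterion, with an error tolerance $\epsilon$ and a confidence $1-\delta$. They derived sufficient numbers of tests for three standard decoders: column matching (CoMa), combinatorial basis pursuit (CBP) and definite defectives (DD). They also stressed that in this learning problem the learner chooses its own examples.

This raises the question studied here: *when both the pools and the decoder are free, how many tests are necessary and sufficient for a given $\epsilon$ and $\delta$?* Throughout, $\log$ has base 2 and $\ln$ has base $e$.

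### A. Prior Work

For exact recovery, about $\log\binom nk$ tests are necessary [4], and Hwang's adaptive algorithm matches this bound to first order [5]. With $k=\Theta(n^\theta)$, non-adaptive Bernoulli designs match it for $\theta\le1/3$ [6]. Designs with nearly constant column weight [7] match it for $\theta<0.409$ [8]. The authors in [9] find the first-order non-adaptive optimum for every $\theta$.

These thresholds do not depend on the error probability, and the authors in [10] single out that dependence as a remaining challenge. In channel coding and lossy compression, it is described by a second-order *dispersion* term [11], [12]. Finite-blocklength converses for exact recovery in group testing are given in [13].

### B. Approximate Defective Set Identification

If $\alpha k$ defectives may be missed, then $(1-\alpha-o(1))k\log(n/k)$ tests are necessary [6], [14]. The authors in [15] attain this bound by leaving about $\alpha n$ items untested, and they ask whether discarding items is unavoidable. One-sided criteria are treated to first order in [16]. A related question of Massey, on whether discarding coordinates is optimal for linear lossy encoders, is the subject of [17].

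These first-order results do not reveal the effect of $\delta$. The bounds in [1] do depend on $\delta$, but they concern fixed decoders and have no matching converse.

### C. Motivation and Contributions

Our aim is to find the optimal version of the testing rate surface of [1], at the resolution where confidence matters. The contributions are as follows.

1. We determine the optimal number of non-adaptive tests up to and including the dispersion term (Theorem 1). The converse holds for every design and decoder. To our knowledge, no matching second-order bounds were known for approximate recovery.
2. We prove that every first-order optimal non-adaptive scheme effectively discards a fixed set of $(\alpha+o(1))n$ items (Lemma 3). For the criteria considered here, this answers the question in [15].
3. We show that the dispersion term vanishes with two stages (Theorem 2).
4. For $\delta=e^{-\lambda k}$, we obtain a first-order adaptivity gap for every $\lambda>0$ and every $\theta$, and we find its sharp size as $\lambda\to0$ (Corollary 2).

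The form of the dispersion term has a simple explanation. Suppose that a set $B$ is left untested. The count $|K\cap B|$ has standard deviation about $\sqrt{k\alpha(1-\alpha)}$. If the count is too large, too many defectives are missed. If it is too small, the tested items contain more defectives than the tests can resolve.

The count must therefore fall in a window, and each unit of window length costs $\log(n/k)$ tests. This gives the two-sided quantile $2Q^{-1}(\delta/2)$ in place of the usual $Q^{-1}(\delta)$. The main work is to show that no design escapes this window.

## II. The PAC Model with a Freely Chosen Design

Fix $\theta\in(0,1)$ and $\epsilon\in(0,1/e)$, and let $k=\Theta(n^\theta)$ be known. As in [1], a fresh pool contains each item independently with probability $1/k$. Let $e(\hat K,K)$ be the probability that this pool meets exactly one of $K$ and $\hat K$. Tolerances $\epsilon\ge 1/e$ need no tests, since $\hat K=[n]$ meets them.

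A possibly randomized scheme is *$(\epsilon,\delta)$-PAC* if $\mathbb P(e(\hat K,K)>\epsilon)\le\delta$ for every $k$-set $K$. Its pools are arbitrary, and $\hat K$ may be any subset of $[n]$. Let $m_r(\epsilon,\delta)$ be the least worst-case number of tests of such a scheme with $r$ stages. The case $r=\infty$ is full adaptivity. By relabelling the items at random, we may equivalently take $K$ uniform and bound the average failure probability.

Write $D=|K\setminus\hat K|$ and $G=|\hat K\setminus K|$. Put $\alpha=\ln(1+e\epsilon)$, and fix $\kappa$ with
$$0<\kappa\le\frac3{10},\qquad \kappa<\frac{1-e\epsilon}{1+e\epsilon}.$$
For $\epsilon\le0.19$, one may take $\kappa=3/10$. The first lemma translates prediction error into error counts. All proofs are in Sec. V.

**Lemma 1.** *There is a number $d=\alpha k+O(1)$ such that, for large $n$,*
$$D+G\le d\ \Longrightarrow\ e(\hat K,K)\le\epsilon\ \Longrightarrow\ D+\kappa G\le d. \tag{1}$$

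Unless stated otherwise, either $\delta\in(0,1)$ is fixed, or $\delta\to0$ with $\ln(1/\delta)=o(k)$. We use the notation
$$L=\log\frac nk,\qquad \Lambda=\log\frac{en}k,\qquad m_0=(k-d)\Lambda,\qquad R=k\Big(\frac kn\Big)^{\kappa},$$
$$\sigma=\sqrt{k\alpha(1-\alpha)},\qquad z=Q^{-1}(\delta/2),\qquad w=z\sigma .$$
Thus $\sqrt k=O(w)$ and $w=o(k)$. Stirling's formula gives
$$\log\binom nk=k\Lambda+O(R+L),\qquad (1-\alpha)\log\binom nk=m_0+O(R+L). \tag{2}$$

## III. PAC Analysis of Non-Adaptive Testing

### A. Arbitrary Test Designs: The Converse

Fix a deterministic scheme with $m$ tests and outcome vector $\mathbf y$. Call a $k$-set $K$ *good* if $D+\kappa G\le d$. We assume that $\hat K$ contains no item of a negative test, since deleting such items preserves goodness. For a good set, $|\hat K|\le k_1:=(1+1/\kappa)k$.

A random $k$-set is *$\tau$-flat* if each of its values has probability at most $e^\tau/\binom nk$.

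Counting outcomes is not accurate enough for our purpose. An unrestricted encoder could name a $(k-\lfloor d\rfloor)$-subset of $K$ from a random covering family, using $m_0-\alpha k\log(1/\alpha)+o(k)$ bits. For fixed $\delta$, this saving is far larger than the dispersion term. The next lemma shows that OR tests cannot obtain it.

**Lemma 2.** *Consider a deterministic scheme, adaptive or not. Let $K$ be almost surely good and $\tau$-flat, with $\tau=o(k)$. Let $T'$ be any random subset of $K$. Then*
$$H(K\mid \mathbf y,T')\le d\Lambda-L\,\mathbb E|T'\setminus\hat K|+O(R)+O\big(\sqrt{k(\tau+\ln n)}\big),$$
*where the implied constants depend only on $\kappa$.*

Now let the scheme be non-adaptive, with pools $A_1,\dots,A_m$. For $S\subseteq[n]$, let $U(S)$ be the set of tests whose pools meet $S$, and put $\nu(S)=k|S|/n$.

A sequence of random $k$-sets is *regular* if it is $o(k)$-flat and, for some constant $C_1\ge1$ and all $S$,
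$$\mathbb E|K\cap S|^2\le C_1\big(\nu(S)+\nu(S)^2\big),\qquad \mathbb P(K\cap S=\emptyset)\le C_1e^{-\nu(S)/2}. \tag{3}$$
A uniform $k$-set is regular. Conditioning on an event whose probability is bounded away from zero preserves regularity.

**Lemma 3.** *Suppose that $m\le(1-\alpha+o(1))kL$ and that the fraction of good sets is bounded away from zero. Then there is a set $B$ of $(\alpha+o(1))n$ items, determined by the pools, with the following property. Every regular, almost surely good $K$ satisfies*

*(a) $\mathbb E\,|U(K\triangle\hat K)|=o(kL)$;*

*(b) $\mathbb E\,|(K\setminus\hat K)\triangle(K\cap B)|=o(k)$.*

In other words, the missed defectives are essentially those in $B$. To compare different values of $|K\cap B|$, order $B$ and $[n]\setminus B$ uniformly and independently at random. Let $K_j$ consist of the first $j$ items of $B$ and the first $k-j$ items of $[n]\setminus B$. Put $\beta=|B|/n$.

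**Lemma 4.** *In the setting of Lemma 3, let $j$ and $t>0$ be integers with $\sqrt k=O(t)$, $t=o(k)$ and $j=\beta k+O(t)$. Suppose that $K_j$ and $K_{j+t}$ are both good with probability bounded away from zero. Then*
$$m\ge m_0+(1-o(1))\,tL-C_0R,$$
*where $C_0$ depends only on $\kappa$.*

The idea is that the outcomes of $K_j$ almost determine those of $K_{j+t}$. Running the decoder on both then recovers about $k-d+t$ members of $K_j$ from a single outcome vector.

### B. Block Test Design: Achievability

In the *block design* with block size $M$, the tests come in consecutive blocks of $M$. Each item joins one uniformly random test in each block, with all choices independent. Only the first $m$ tests are performed.

The decoder returns a smallest set consistent with the outcomes. We analyze it by a first-moment argument in the manner of [6], [8], keeping track of the additive terms.

**Lemma 5.** *Consider $N$ items and a set $V$ of $v$ defectives, where $N^c\le v\le N^{1-c}$ for a constant $c>0$. Let $\sqrt v=O(s)$, $s=o(v)$ and $M=v/\ln2+O(s)$. Fix $\eta>0$, put $\ell=\log(N/v)$, and suppose that*
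$$m\ge v\log\frac{eN}v+\eta s\ell+2v\Big(\frac vN\Big)^{3/10}. \tag{4}$$
*Let $j_0\ge\max\{1,v(v/N)^{2/3}\}$. Except with probability $e^{-\omega(s^2/v)}+N^{-\Omega(j_0)}$, every set $V'$ with $|V'|\le v$ and the same outcomes as $V$ satisfies $|V\setminus V'|<j_0$.*

In particular, the decoder misclassifies fewer than $2j_0$ items. We can now state the main result.

**Theorem 1.** *The optimal number of non-adaptive tests is*
$$m_1(\epsilon,\delta)=(1-\alpha)\log\binom nk+(2+o(1))\,Q^{-1}(\delta/2)\sqrt{k\alpha(1-\alpha)}\,\log\frac nk+O(R). \tag{5}$$

### C. Order-Wise Analysis of (5)

If $\theta<2\kappa/(1+2\kappa)$, then $R=o(\sqrt k)$ and the remainder can be dropped. For $\epsilon\le0.19$, this range is $\theta<3/8$. For any $\theta$, the remainder can also be dropped once $\ln(1/\delta)\ge k(k/n)^{2\kappa}$.

As $\delta\to0$, the second term of (5) is asymptotic to
$$\sqrt{8k\alpha(1-\alpha)\ln(1/\delta)}\;\log(n/k).$$
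The CoMa bound in [1] has a larger leading constant and a confidence term linear in $\ln(1/\delta)$. At the optimal leading constant, the confidence term instead grows as $\sqrt{k\ln(1/\delta)}\,\log(n/k)$.

## IV. PAC Analysis of Adaptive Testing

A first batch of tests can be used to estimate the number of defectives, a familiar device [3]. Here it lets the second batch compensate for the fluctuation described in Sec. I-C.

**Theorem 2.** *For every $2\le r\le\infty$,*
$$m_r(\epsilon,\delta)=(1-\alpha)\log\binom nk+o(wL)+O(R).$$

Hence, whenever the remainder is negligible, the second term of (5) is exactly the cost of non-adaptivity. The same conclusions hold for criteria stated in terms of error counts.

**Corollary 1.** *Fix any $\alpha\in(0,1)$ and take $\kappa=3/10$. Theorems 1 and 2 hold for the criterion $D+G\le\alpha k$. If $\delta$ is fixed and $\theta<3/8$, they also hold for the DD-type criterion $G=0$, $D\le\alpha k$.*

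At exponentially high confidence, the gap reaches the leading term.

**Corollary 2.** *Let $\theta\in(0,1)$, and let $\delta=e^{-\lambda k}$ with $\lambda>0$ fixed. Then*
$$\lim_{n\to\infty}\frac{m_\infty(\epsilon,\delta)}{kL}=1-\alpha<\liminf_{n\to\infty}\frac{m_1(\epsilon,\delta)}{kL}.$$
*As $\lambda\to0$, both the lower and the upper limit of $m_1/(kL)$ equal $1-\alpha+(1+o(1))\sqrt{8\lambda\alpha(1-\alpha)}$.*

## V. Proofs of Theorems and Lemmas

We write $h$ for the binary entropy function and use the following standard facts.

- **Harris' inequality** [18]. Under a product measure on subsets, an increasing event and a decreasing event are negatively correlated. Its use in group testing converses goes back at least to [19].
- **McDiarmid's inequality** [20]. Suppose that a function of $r$ independent variables changes by at most 1 when one variable changes. Then it deviates from its mean by $x$ or more with probability at most $2e^{-2x^2/r}$.
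- **Hypergeometric estimates.** Let $J$ count the elements of a uniform $k$-set in a fixed set of $\beta n$ items, where $\beta\to\alpha$ or $\beta\to1-\alpha$. For $x=o(k)$ with $\beta k+x$ an integer, Stirling's formula gives
$$\mathbb P(J=\beta k+x)=\frac{1+o(1)}{\sigma\sqrt{2\pi}}\,e^{-(1+o(1))x^2/(2\sigma^2)}. \tag{6}$$
For $0<x=o(k)$, Hoeffding's bound [21] gives $\mathbb P(|J-\beta k|\ge x)\le2e^{-(1+o(1))x^2/(2\sigma^2)}$.
- **Entropy of a subset.** Let $Z\subseteq X$ be random sets with $\mathbb E|Z|\le a$ and $\mathbb E|X|\le b$, where $a\le b$. Subadditivity of entropy and concavity of $h$ give
$$H(Z\mid X)\le a\log(eb/a). \tag{7}$$

We also use $x\log(eb/x)\le b\log e$, and the fact that entropy is at most the expected length of a prefix-free description. When $\delta\to0$, we have $z^2/2\sim\ln(1/\delta)$.

### Proof of Lemma 1

Let $q=1-1/k$. Adding the probabilities of the two kinds of prediction error gives
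$$e(\hat K,K)=(q^k-q^{k+G})+(q^{k-D+G}-q^{k+G})=q^k\big[1-q^G(2-q^{-D})\big].$$
Define $d$ by $q^{-d}=1+\epsilon q^{-k}$. This is the quantity $d_\epsilon$ of [1] before rounding, and $d=\alpha k+O(1)$.

Put $b=\ln(1/q)$ and $f(x)=-\ln(2-e^{bx})$. For large $n$ we have $q^{-d}<2$. Hence $e(\hat K,K)\le\epsilon$ holds if and only if $D\le d$ and $bG\le f(d)-f(D)$. On $[0,d]$,
$$b\le f'(x)\le b\,\frac{1+\epsilon q^{-k}}{1-\epsilon q^{-k}}\le \frac b\kappa .$$
Both implications follow. ∎

### Proof of Lemma 2

Extend the scheme arbitrarily to all outcome vectors. Let $\mathcal P(\mathbf y)$ be the set of items that lie in no negative test and are not in $\hat K(\mathbf y)$. Put
$$u=3\sqrt{k(\tau+\ln n)}=o(k),\qquad N=(d+u)n/k .$$

We first show that $|\mathcal P|\le N$ with probability at least $1-1/n$. For this step only, let each item be defective independently with probability $k/n$.

An outcome vector determines the pools used, even for an adaptive scheme. It occurs exactly when $K$ avoids its negative pools and meets all its positive pools. Given the first condition, $K$ has a product law on the remaining items, and the second condition is increasing. For fixed $\mathbf y$, the event $|K\setminus\hat K(\mathbf y)|\le d$ is decreasing. So, whenever $|\mathcal P(\mathbf y)|>N$, the inequalities of Harris and Chernoff give
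$$\mathbb P(D\le d\mid\mathbf y)\le\mathbb P\big(\mathrm{Bin}(|\mathcal P(\mathbf y)|,k/n)\le d\big)\le e^{-u^2/(2(d+u))}.$$
The event $|K|=k$ has probability at least $1/(n+1)$, and $d+u\le k$ for large $n$. For the $\tau$-flat good set of the lemma, it follows that
$$\mathbb P(|\mathcal P|>N)\le(n+1)e^{\tau}e^{-u^2/(2k)}\le1/n .$$
This exceptional event contributes $O(1)$ to the entropy.

Outside it, we describe $K$ given $(\mathbf y,T')$ by naming two sets:

- the $G$ false positives, inside $\hat K$;
- the set $K\setminus(\hat K\cup T')$, inside $\mathcal P$. Its size is $D'=D-|T'\setminus\hat K|$.

Including the two sizes, this takes at most
$$G\log(ek_1/G)+D'\log(eN/D')+O(\log k)$$
bits. The function $x\log(eN/x)$ is concave and has slope at least $L$ at $x=d$. Therefore
$$D'\log(eN/D')\le d\Lambda+u\log e-(d-D')L .$$
Goodness gives $d-D'\ge\kappa G+|T'\setminus\hat K|$. Finally,
$$G\log(ek_1/G)-\kappa GL\le k_1(k/n)^\kappa\log e=O(R).$$
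Taking expectations completes the proof. ∎

### Proof of Lemma 3

Let $\xi=\max\{1/L,\ m/(kL)-(1-\alpha)\}$, so that $\xi\to0$. Write $\nu_i=\nu(A_i)$, and define
$$\varphi(x)=\sum_{i:\,x\in A_i}\frac1{1+\nu_i},\qquad B=\{x:\varphi(x)\le\xi^{1/4}L\}.$$

Let $K$ be regular and almost surely good. Then $H(K)\ge kL-O(k)$. We compare this with three descriptions of $K$. Listing a set of $x=O(k)$ items costs $xL+O(k)$ bits. Once $\mathbf y$ is known, naming $K\cap\hat K$ inside $\hat K$ costs $O(k)$ bits.

*Step 1: the error budget is used up.* Give $\mathbf y$, name $K\cap\hat K$, and list $K\setminus\hat K$. This shows that $kL\le m+L\,\mathbb ED+O(k)$. Together with goodness, it gives
$$d-O(\xi k)\le\mathbb ED\le d,\qquad \mathbb EG=O(\xi k). \tag{8}$$

*Step 2: misclassified items touch few tests.* List $K\setminus\hat K$ and $\hat K\setminus K$ first. All tests in $W=U(K\triangle\hat K)$ are positive, so $m-|W|$ further bits determine $\mathbf y$, and hence $K$. Thus
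$$kL\le L\,\mathbb E(D+G)+m-\mathbb E|W|+O(k).$$
By (8), $\mathbb E|W|=O(\xi kL)$. This proves (a).

*Step 3: few missed defectives lie outside $B$.* By Cauchy–Schwarz and (3),
$$\mathbb E\sum_{x\in K\setminus\hat K}\varphi(x)\le\mathbb E\sum_{i\in W}\frac{|K\cap A_i|}{1+\nu_i}\le\sqrt{\mathbb E|W|\cdot C_1m}=O(\xi^{1/2}kL).$$
Hence $\mathbb E|K\setminus(\hat K\cup B)|=O(\xi^{1/4}k)=o(k)$.

*Step 4: few defectives in $B$ are found.* Call test $i$ *light* if $\nu_i\le\xi^{-1/8}$. Define a binary vector $\tilde{\mathbf y}$ of length $m$ as follows. On a light test, it indicates whether $K\cap B$ meets the pool. On any other test, it indicates whether the outcome is negative.

By (3), $\mathbb P(K\cap S\ne\emptyset)\le2C_1\nu(S)$. So the expected weight of $\tilde{\mathbf y}$ is at most
$$2C_1(1+\xi^{-1/8})\frac kn\sum_{x\in B}\varphi(x)+C_1m\,e^{-\xi^{-1/8}/2}=o(kL).$$
By (7), $H(\tilde{\mathbf y})=o(kL)$.

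The set $K\setminus B$ and the vector $\tilde{\mathbf y}$ determine $\mathbf y$. To recover $K$, it remains to name $K\cap\hat K$ and to list $(K\cap B)\setminus\hat K$. The items of $K\cap B\cap\hat K$ are never listed, so
$$kL\le L\big(k-\mathbb E|K\cap B\cap\hat K|\big)+o(kL).$$
Thus $\mathbb E|K\cap B\cap\hat K|=o(k)$. With Step 3, this proves (b).

*Step 5: the size of $B$.* Take $K$ uniform on the good sets. By (b) and (8), $\mathbb E|K\cap B|=(\alpha+o(1))k$. Before conditioning on goodness, $|K\cap B|$ has variance at most $k$, so also $\mathbb E|K\cap B|=k|B|/n+O(\sqrt k)$. Hence $|B|=(\alpha+o(1))n$. ∎

### Proof of Lemma 4

Write $K=K_j$, $K'=K_{j+t}$, $T=K\setminus K'$ and $T'=K'\setminus K$. Let $\mathbf y,\hat K$ and $\mathbf y',\hat K'$ be the outcomes and estimates for $K$ and $K'$. Let $\mathcal E$ be the event that both sets are good. Entropies and the expectation $\mathbb E^*$ refer to the law conditioned on $\mathcal E$, while $\mathbb P$ and $\mathbb E$ refer to the unconditioned law.

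By (6), both $K$ and $K'$ are $\tau$-flat with $\tau=O(t^2/k+\ln n)$. Each is sampled without replacement from $B$ and from its complement, with inclusion probabilities $(1+o(1))k/n$. So both are regular, and Lemma 3 applies to each of them conditioned on being good. For any $X\ge0$, we have
$$\mathbb E^*X=O(1)\,\mathbb E[X\mathbf 1\{K\text{ good}\}],$$
and likewise with $K'$ in place of $K$.

Given $K$, the set $T$ is a uniform $t$-subset of $K\setminus B$. Given $K'$, the set $T'$ is a uniform $t$-subset of $K'\cap B$. Lemma 3(b) therefore gives
$$\mathbb E^*|T\setminus\hat K|=o(t),\qquad \mathbb E^*|T'\cap\hat K'|=o(t). \tag{9}$$

*Step 1: $H(\mathbf y'\mid\mathbf y,T,T')=o(tL)$.* Define
$$\Pi=U(K)\setminus U(K\setminus T),\qquad \hat\Pi=U(\hat K)\setminus U(\hat K\setminus T).$$
Then $U(K')=(U(K)\setminus\Pi)\cup U(T')$, and $\hat\Pi$ is a function of $(\mathbf y,T)$. It thus suffices to bound $H(\hat\Pi\setminus\Pi\mid\hat\Pi)$ and $H(\Pi\setminus\hat\Pi\mid T)$.

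Given $K$, a test can lie in $\Pi$ only if a specified item of its pool lies in $T$. This has probability at most $t/(k-j)$, and the same holds for $\hat\Pi$. Outside $U(K\triangle\hat K)$, the sets $\Pi$ and $\hat\Pi$ agree. Hence Lemma 3(a) gives
$$\mathbb E^*|\hat\Pi|=O(tL),\qquad \mathbb E^*|\Pi\triangle\hat\Pi|=o(tL). \tag{10}$$
By (7), $H(\hat\Pi\setminus\Pi\mid\hat\Pi)=o(tL)$.

For the other difference, group the tests into classes $I_r=\{i:r-1\le\nu_i<r\}$, $r\ge1$. The set $K\setminus T$ avoids $A_i$ with probability at most $e^{-\nu_i/2}$. Given $K\setminus T$, the set $T$ meets $A_i$ with probability $O(t\nu_i/k)$. So, uniformly in $r$,
$$\mathbb E^*|U(T)\cap I_r|=O(r\,tL),\qquad \mathbb E^*|\Pi\cap I_r|=O(re^{-r/2}\,tL).$$
Apply (7) to $(\Pi\setminus\hat\Pi)\cap I_r\subseteq U(T)\cap I_r$. The resulting entropy is $O(r^2e^{-r/2}\,tL)$ uniformly in $r$. By (10), it is also $o(tL)$ for each fixed $r$. Dominated convergence shows that the sum over $r$ is $o(tL)$.

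*Step 2: counting.* Before conditioning, $(K',T,T')$ is uniform on its support. Counting that support by choosing $K$ first gives
$$H(K',T,T')\ge\log\binom nk-O(\tau)+\log\binom{k-j}t+\log\binom{|B|-j}t. \tag{11}$$
On the other hand,
$$H(K',T,T')\le H(T')+H(\mathbf y)+H(T\mid\mathbf y)+H(\mathbf y'\mid\mathbf y,T,T')+H(K'\mid\mathbf y',T').$$
We bound the five terms in order.

1. $H(T')\le\log\binom{|B|}t\le\log\binom{|B|-j}t+O(t)$.
2. $H(\mathbf y)\le m$.
3. Name $T\cap\hat K$ inside $\hat K$, and spend $\lceil\log n\rceil$ bits on each other item of $T$. By (9),
$$H(T\mid\mathbf y)\le t\log(ek_1/t)+o(tL)\le\log\tbinom{k-j}t+o(tL).$$
4. The fourth term is $o(tL)$ by Step 1.
5. We have $\sqrt{k(\tau+\ln n)}=O(t+\sqrt{k\ln n})=o(tL)$. So Lemma 2 and (9) give
$$H(K'\mid\mathbf y',T')\le d\Lambda-tL+o(tL)+O(R).$$

Compare with (11), using $\tau=o(tL)$ and (2). This yields $m\ge(k-d)\Lambda+(1-o(1))tL-O(R)$. The constant in $O(R)$ comes only from Lemma 2 and (2). ∎

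### Proof of Lemma 5

Extra tests only eliminate consistent sets, so let $m$ be the least integer satisfying (4). Then $m\sim v\ell$, and the number of blocks is
$$\Delta=\lceil m/M\rceil\sim\ell\ln2=\ln(N/v).$$
For $S\subseteq V$, let $Z_S$ count the performed tests that avoid $S$. Its mean is $m(1-1/M)^{|S|}$.

*Step 1: the tests of the defectives.* Within the stated failure probability, the following hold for an absolute constant $\rho>0$:

- (i) $Z_V=m/2+O(s\ell)$;
- (ii) $Z_S=m(2^{-|S|/v}+o(1))$ for all $S\subseteq V$;
- (iii) $Z_S-Z_V\ge\rho j\Delta$ whenever $j=|V\setminus S|\ge j_0$.

For (i), apply McDiarmid's inequality to the $v\Delta=O(m)$ choices, with deviation $s\ell$. For (ii), use deviation $m\ell^{-1/4}$ and a union bound over the $2^v$ subsets.

For (iii), McDiarmid's inequality shows that $V$ occupies at most $0.502M$ tests in every block, except with probability $e^{-\Omega(v)}$. Expose the choices of $S$. Then expose the choices of $V\setminus S$ in the first $\Delta-1$ blocks, one at a time.

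Call a choice a success if it hits an empty test, or if its block already has more than $0.502M$ occupied tests. Each choice succeeds with conditional probability at least $0.498$. On the occupancy event above, each success adds one to $Z_S-Z_V$.

Since $\ln(1/0.502)>0.689$, for small $\rho$ there are fewer than $\rho j\Delta$ successes with probability at most $e^{-0.68j\Delta}$. The bound $j\ge v(v/N)^{2/3}$ gives $\binom vj\le e^{0.67j\Delta}$. Summing over $j\ge j_0$ proves (iii).

*Step 2: a single competitor.* Fix choices for $V$ that satisfy (i)–(iii). Write a competitor as $V'=S\cup F$, where $S\subseteq V$, $|S|=v-j$, $F\cap V=\emptyset$ and $|F|\le j$. There are at most $\binom vj(eN/j)^j$ such sets.

Consistency requires $F$ to avoid the $Z_V$ negative tests and to cover $Z_S-Z_V$ specified tests. The probability of this is at most each of
$$(j/M)^{Z_S-Z_V}\qquad\text{and}\qquad 2^{O(\ell^2)}\,2^{-Z_Sh(Z_V/Z_S)}. \tag{12}$$
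The first is a union bound over which item covers each test.

For the second, replace the occupancy counts of $F$ by independent Poisson variables with mean $|F|/M$. This costs a factor of at most $e\sqrt v$ per block. In the Poisson model, the probability is $q^{Z_V}(1-q)^{Z_S-Z_V}$ with $q=e^{-|F|/M}$. Maximizing over $q$ gives the bound.

*Step 3: all competitors.* Fix a sufficiently small constant $\gamma>0$, and consider three ranges.

If $j_0\le j\le\gamma v$, use (iii) and the first bound in (12). The expected number of consistent competitors is at most $N^{2j}\gamma^{\rho j\Delta}\le N^{-j}$.

If $j=xv$ with $\gamma<x<1-\gamma$, use (ii) and the second bound. The expected number is at most $2^{-m(f(x)-x+o(1))}$, where $f(x)=2^{x-1}h(2^{-x})$. With $y=2^{-x}$,
$$f(x)-x=\frac{y\log y-(1-y)\log(1-y)}{2y}.$$
The numerator is strictly concave on $[1/2,1]$ and vanishes at both ends, so it is positive inside. This range therefore contributes $2^{-\Omega(m)}$.

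Finally, let $a=v-j\le\gamma v$. Then $m-a\Delta\le Z_S\le m$, and (i) gives $Z_V/Z_S=1/2+O((a+s)/v)$. As $\ln2<0.7$ and $\gamma$ is small,
$$Z_Sh(Z_V/Z_S)\ge m-a\Delta-O\big((a^2+s^2)\ell/v\big)\ge m-0.7a\ell-o(s\ell).$$
By concavity, the logarithm of the number of competitors is at most $a\log(ev/a)+v\log(eN/v)-a\ell$. Moreover,
$$a\log(ev/a)-0.3a\ell\le v(v/N)^{3/10}\log e .$$
By (4), this range contributes $2^{-\Omega(s\ell)}$.

Markov's inequality completes the proof. ∎

### Proof of Theorem 1

*Lower bound.* Suppose that, for some fixed $\rho\in(0,1)$ and along a subsequence,
$$m_1\le m_0+2\rho wL-C_0R .$$
Fix the randomness of an optimal scheme so that it fails on at most a $\delta$ fraction of the $k$-sets. By Lemma 1, all other sets are good, so Lemma 3 applies.

Take $\rho'\in(\rho,1)$ and $t=\lceil2\rho'w\rceil$. Let $J=|K\cap B|$ for uniform $K$, and put $g(j)=\mathbb P(K_j\text{ is good})$. Then
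$$1-\delta\le\sum_j\mathbb P(J=j)\,g(j).$$

Fix an integer $A\ge1$, and let $|j-\beta k|\le t$. By Lemma 4, any two of the sets $K_{j+it}$, $|i|\le A$, are both good with probability $o(1)$. This is uniform in $j$, since the lemma applies to every sequence of choices. Bonferroni's inequality gives
$$\sum_{|i|\le A}g(j+it)\le1+o(1). \tag{13}$$

Suppose first that $\delta$ is fixed. Let $I$ be the set of integers in $[\beta k-t/2,\beta k+t/2)$. By (6), $\mathbb P(J=j+it)\le(1+o(1))\mathbb P(J=j)$ for $j\in I$ and $|i|\le A$. Hence (13) yields
$$1-\delta\le(1+o(1))\,\mathbb P(J\in I)+\mathbb P(|J-\beta k|\ge At).$$
Let $n\to\infty$ and then $A\to\infty$. We obtain $1-\delta\le1-2Q(\rho'z)<1-\delta$, a contradiction.

Suppose next that $\delta\to0$, so that $\sqrt k=o(t)$. Let $I$ consist of $\lceil\sqrt k\rceil$ consecutive integers starting at $\lfloor\beta k-t/2\rfloor$. The sets $I$ and $I+t$ are disjoint. By (6), $J$ takes each value in them with probability $k^{-1/2}\delta^{\rho'^2+o(1)}$. By (13),
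$$(1-g(j))+(1-g(j+t))\ge1-o(1)\qquad\text{for } j\in I.$$
Summing over $I$ gives $\delta\ge\delta^{\rho'^2+o(1)}$, again a contradiction.

Therefore $m_1\ge m_0+(2-o(1))wL-C_0R$.

*Upper bound.* We use the discarding strategy of [15]. Fix a small $\eta>0$, and put
$$s=w+k(k/n)^{1/2}.$$
Then $s=o(k)$, $sL=wL+o(R)$, $k(k/n)^{2/3}=o(s)$ and $e^{-\omega(s^2/k)}=o(\delta)$.

Let $\mu=d-(1+3\eta)s$, and leave $\lfloor\mu n/k\rfloor$ items untested. Let $J$ be the number of defectives among them. For fixed $\delta$, the event $|J-\mu|>(1+\eta)s$ has probability at most $2Q((1+\eta)z)+o(1)$, which is bounded away from $\delta$ from below. For $\delta\to0$, it has probability $o(\delta)$.

Outside this event, the remaining $N$ items contain $v$ defectives, where
$$k-d\le v\le k-d+(2+4\eta)s,\qquad v\log(eN/v)=v\Lambda+O(s).$$
Test these items with the block design, taking
$$M=\lceil(k-d)/\ln2\rceil,\qquad m=\lceil m_0+(2+6\eta)s\Lambda+3R\rceil .$$
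Condition (4) holds for every such $v$. By Lemma 5 with $j_0=\eta s$, the decoder misclassifies fewer than $2\eta s$ tested items, except with probability $o(\delta)$. In that case $D+G\le J+2\eta s\le d$, and the scheme succeeds by Lemma 1.

Since $\eta$ is arbitrary, (2) completes the proof. ∎

### Proof of Theorem 2

*Lower bound.* Fix the randomness as above, and take $K$ uniform on the good sets. This set is $O(1)$-flat. Lemma 2 with $T'=\emptyset$ gives
$$\log\binom nk-O(1)\le H(K)\le m+d\Lambda+O(R)+O(\sqrt{k\ln n}).$$
Since $\sqrt{k\ln n}=o(wL)$, we get $m_\infty\ge m_0-o(wL)-O(R)$.

*Upper bound.* It suffices to give a two-stage scheme. Keep $\eta$, $s$ and $M$ from the previous proof.

Let $X_1$ be a set of $\lfloor(k-d-3s)n/k\rfloor$ items, and let $v=|K\cap X_1|$. We have $k-d-5s\le v\le k-d-s$, except with probability at most $2Q(2z)+o(1)$ for fixed $\delta$, or $o(\delta)$ when $\delta\to0$. Every other failure event below has probability $e^{-\omega(s^2/k)}=o(\delta)$.

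In the first stage, perform the first $m'=\lfloor m_0/2\rfloor$ tests of a block design on $X_1$. Let $Z$ of them be negative, and define $\hat v$ by $Z=m'(1-1/M)^{\hat v}$.

McDiarmid's inequality gives $|Z-\mathbb E[Z\mid v]|\le sL^{3/4}$. This conditional mean has slope $-\Theta(L)$ as a function of $v$, so $|\hat v-v|\le\eta s$. The scheme aborts if $\hat v\notin[k-d-6s,\ k-d-s/2]$.

The second stage has two parts.

1. Continue the design on $X_1$ until $\lceil(\hat v+3\eta s)\Lambda+3R\rceil$ tests have been made in total. This meets the threshold (4) for the true $v$. The conclusion of Lemma 5 at that threshold persists when more tests are added, so fewer than $2\eta s$ items of $X_1$ are misclassified.

2. Put $\mu_2=k-d-\hat v+6\eta s=\Theta(s)$. Take a set $X_2$ of $\lfloor\mu_2n/k\rfloor$ items outside $X_1$. Test it with a fresh block design of block size $\lceil\mu_2/\ln2\rceil$, using $\lceil(\mu_2+\eta s)\Lambda\rceil$ tests.

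To analyze the second part, let $s_2=s(s/k)^{1/4}$. Given $v$ and the first stage, the defectives outside $X_1$ are uniform, with density $(1+O(s/k))k/n$. So $v_2=|K\cap X_2|$ equals $\mu_2+O(s_2)$, except with probability $e^{-\Omega(s_2^2/s)}$.

We have $s_2^2/s=\omega(s^2/k)$, $\sqrt s=O(s_2)$ and $s_2=o(s)$. Apply Lemma 5 with $s_2$ in place of $s$ and $j_0=\eta s$. It shows that fewer than $2\eta s$ items of $X_2$ are misclassified.

Output the union of the two estimates. Then
$$D+G\le(k-v-v_2)+4\eta s\le d-\eta s+o(s)\le d .$$
The total number of tests is at most $m_0+10\eta s\Lambda+3R+2$, and $\eta$ is arbitrary. ∎

### Proof of Corollary 1

The proofs use the success criterion only through (1), which the criterion $D+G\le\alpha k$ satisfies with $d=\alpha k$. Success under the DD-type criterion implies goodness, so the lower bounds apply to it too.

For its upper bounds, note that $k(k/n)^{2/3}\to0$ when $\theta<3/8$. We may therefore take $j_0=1$ in every use of Lemma 5. All tested items are then classified correctly with probability $1-o(1)$, which suffices for fixed $\delta$. ∎

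### Proof of Corollary 2

Split the items into $k$ nearly equal groups, and find defectives by binary search until $\lceil k-d\rceil$ are known, as in [5], [15]. This never fails and uses $(1-\alpha)kL+O(k)$ tests. Theorem 2 with $\delta=1/2$ gives the matching lower bound on $m_\infty$.

Suppose the expansion as $\lambda\to0$ were false. Then there would be $\eta>0$ and $\lambda_i\to0$ such that, for each $i$ and infinitely many $n$,
$$\Big|\frac{m_1}{kL}-(1-\alpha)-\sqrt{8\lambda_i\alpha(1-\alpha)}\Big|\ge\eta\sqrt{\lambda_i}.$$
Choose such values $n_i$ growing so fast that $\lambda_ik\to\infty$ and $L\sqrt{\lambda_i}\to\infty$. Along this sequence, Theorem 1 applies with $z\sim\sqrt{2\lambda_ik}$ and gives a contradiction.

The expansion yields the strict gap for small $\lambda$. Monotonicity in $\delta$ extends it to all $\lambda>0$. ∎

## VI. Numerical Illustration

To indicate the scale of the terms, take $n=10^{12}$, $k=10^4$ and $\epsilon=0.05$, so that $\alpha\approx0.127$. The first term of (5) is about $244{,}500$, and $R\approx40$. The second term is as follows.

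| $\delta$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| $2wL$ | 2,915 | 4,565 | 5,832 | 8,670 |

These numbers evaluate the asymptotic formula. They are not simulations or finite-$n$ guarantees.

## VII. Discussion and Conclusion

We determined how the optimal number of group tests depends on the tolerance and the confidence of the PAC criterion. The tolerance sets the leading term. The confidence enters through a two-sided Gaussian quantile, because an efficient non-adaptive scheme must discard a fixed set of items and withstand fluctuations in both directions. A second stage removes this cost.

Several questions remain open.

- For fixed $\delta$ and $\theta>2\kappa/(1+2\kappa)$, the remainder in (5) exceeds the dispersion term, so Theorem 1 does not identify the second-order term there.
- For $\delta=e^{-\lambda k}$, we have found the leading constant only in the limit $\lambda\to0$.
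- Criteria under which $\Theta(k)$ false positives cost nothing are not covered by (1).
- Our decoder searches exhaustively. We do not know whether (5) can be attained in polynomial time.

## References

[1] S. Bharadwaja H. and C. R. Murthy, "A probably approximately correct analysis of group testing algorithms," arXiv:2412.00466, 2024.

[2] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 1943.

[3] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," arXiv:1902.06002.

[4] L. Baldassini, O. Johnson, and M. Aldridge, "The capacity of adaptive group testing," *Proc. ISIT*, 2013.

[5] F. K. Hwang, "A method for detecting all defective members in a population by group testing," *J. Amer. Statist. Assoc.*, 1972.

[6] J. Scarlett and V. Cevher, "Phase transitions in group testing," *Proc. SODA*, 2016.

[7] O. Johnson, M. Aldridge, and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inf. Theory*, 2019.

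[8] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Information-theoretic and algorithmic thresholds for group testing," *IEEE Trans. Inf. Theory*, 2020.

[9] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," arXiv:1911.02287.

[10] W. H. Bay, E. Price, and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," arXiv:2006.01325.

[11] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[12] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2012.

[13] O. Johnson, "Strong converses for group testing in the finite blocklength regime," arXiv:1509.06188.

[14] J. Scarlett and V. Cevher, "How little does non-exact recovery help in group testing?" *Proc. ICASSP*, 2017.

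[15] L. V. Truong, M. Aldridge, and J. Scarlett, "On the all-or-nothing behavior of Bernoulli group testing," arXiv:2001.10137.

[16] D. McMorrow and J. Scarlett, "Optimal non-adaptive group testing with one-sided error guarantees," arXiv:2506.10374.

[17] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837.

[18] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.

[19] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," *IEEE Trans. Inf. Theory*, 2011.

[20] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
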